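# Overstating Sparsity by Four Can Make Identifiable Sparse Kronecker Terms Arbitrarily Slow to Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-term Sparse Kronecker Product Decomposition (SKPD) of Wu and Feng writes a coefficient image as a sum of Kronecker products whose location indicators are sparse and orthonormal. This paper determines how slow the estimation of the individual indicators can be when they are identifiable. We assume fixed dimensions, Gaussian noise, a restricted isometry design and linearly independent dictionaries.

For every $k\ge4$ we construct $O(k)$ regions of bounded size such that the following holds for *every* choice of orthonormal indicators with exactly these supports. If the sparsity levels are specified exactly, least squares estimates the indicators at rate $n^{-1/2}$. If each level is overstated by four, the decomposition remains globally identifiable, but least squares converges at the exact rate $n^{-1/2^{k+1}}$. No estimator is faster in the local minimax sense.

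Conversely, least squares attains $n^{-1/(3^s+1)}$ at every identifiable truth, where $s$ is the total sparsity level. The worst-case rate is therefore $n^{-2^{-\Theta(s)}}$. With exact levels, slow rates at identifiable truths are confined to a nowhere dense set of intensities.

## 1. Introduction

This paper studies how far the theory of the multi-term SKPD can be extended. Wu and Feng (2022) model the coefficient of an image regression as $\sum_{r=1}^R A_r\otimes B_r$. The dictionary $B_r$ describes a shape, and the location indicator $A_r$ lists the blocks in which it occurs. The indicators are orthonormal and satisfy $\|A_r\|_0\le s_r$. Estimating them individually is what assigns a region to each shape.

Wu and Feng state a root-$n$ rate for the indicators, up to logarithms, and sign consistency after hard thresholding (their Corollary 1 and Theorem 5). Both statements are conditional on the initialization, and they leave the verification of this condition open for $R>1$. Some condition is needed, because two indicators with the same support can be rotated into each other. The strongest natural extension would give a root-$n$ rate whenever the decomposition is identifiable, or at least for generic intensities.

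Fixing a rotation by zeros is a classical subject. Anderson and Rubin (1956) and Rubio-Ramírez, Waggoner and Zha (2010) give sufficient rank conditions. Jennrich (1978) and Bacchiocchi and Kitagawa (2025) study zero restrictions that leave several isolated solutions. Recent guarantees for sparse rotations assume a distribution for the factors or additional structure in the loadings (Rohe and Zeng, 2023; Bing et al., 2023; Poignard and Terada, 2023; Cui et al., 2026).

Slow rates in identifiable models are also known. They arise from singular information (Sargan, 1983; Rotnitzky et al., 2000) and in overfitted mixtures, where the exponent decays like the reciprocal of the number of spare components (Heinrich and Kahn, 2018). Exponentially small exponents occur in error bounds for specially chosen polynomial and semidefinite systems (Kollár, 1999; Sturm, 2000). We know of no earlier example in which a support pattern alone forces such a rate on a correctly specified number of sparse factors.

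This paper gives such an example and shows that its order is the worst possible.

1. There are supports on which every choice of orthonormal intensities is globally identifiable. Yet overstating each sparsity level by four changes the rate from $n^{-1/2}$ to $n^{-1/2^{k+1}}$, with $k$ proportional to $s=\sum_r s_r$ (Theorems 1–3). No algorithm or initialization avoids this in the local minimax sense.
2. No identifiable model is slower than $n^{-1/(3^s+1)}$ (Theorem 4).
3. Some overstatement is necessary: with exact levels, generic identifiable intensities have the root-$n$ rate (Theorem 5).

The construction borrows three ideas. Repeated squaring comes from the examples on error bounds. The banded orthogonal matrices are of the type studied by Cantero, Moral and Velázquez (2003). Forcing algebraic relations through combinatorial data is in the spirit of Mnëv (1988). The new work is to make these relations hold for all intensities, and to exclude every competing decomposition by counting nonzeros.

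Section 2 introduces the model and a five-term example. Section 3 constructs the regions, and Section 4 states the results. Proofs are in the Appendix.

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_0$ counts nonzero entries, and $\mathbb O(R)$ is the orthogonal group. We write $\operatorname{dist}(A',A)=\min_\Sigma\|A'\Sigma-A\|$, where $\Sigma$ ranges over signed permutation matrices. Unless stated otherwise, constants may depend on the fixed model and truth, but not on $n$ or on the small quantities $t,\tau,\eta$.

## 2. The Multi-term SKPD

### 2.1 The model

After the block rearrangement of Wu and Feng, both the matrix and the tensor model become
$$
y_i=\langle X_i,M\rangle+\epsilon_i,\qquad M=AB^\top,\qquad i=1,\dots,n .
$$
The columns $a_r$ of $A\in\mathbb R^{p\times R}$ are the vectorized indicators, and those of $B\in\mathbb R^{d\times R}$ are the vectorized dictionaries. Rows of $A$ correspond to image blocks. Given *levels* $s_1,\dots,s_R$, the parameter space is
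$$
\Theta=\{(A,B):A^\top A=I_R,\ \|a_r\|_0\le s_r\text{ for all } r\}.
$$
Throughout, the true $B$ has rank $R$. Wu and Feng also order the terms by the norms of the dictionaries. We measure errors up to relabelling instead.

Let $\mathcal A(M)$ be the set of $A'$ such that $A'B'^\top=M$ for some $(A',B')\in\Theta$. It consists of the matrices $AP$, $P\in\mathbb O(R)$, that obey the levels. The truth is *identifiable* if $\operatorname{dist}(A',A)=0$ for all $A'\in\mathcal A(M)$. It is *locally identifiable* if $A$ is isolated in $\mathcal A(M)$.

A *pattern* $S$ is a list of regions $S_1,\dots,S_R\subset\{1,\dots,p\}$, and $|S|=\sum_r|S_r|$. Let $\mathcal V_S$ be the set of matrices with orthonormal columns whose supports are exactly these regions. The levels are *exact* if $s_r=|S_r|$ for all $r$.

**Condition 1 (Design and noise).** The dimensions are fixed and the $\epsilon_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$. The design is deterministic. For some $\delta<1$, all large $n$ and all $H$ of rank at most $2R$,
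$$
(1-\delta)\|H\|^2\le \frac1n\sum_i\langle X_i,H\rangle^2\le(1+\delta)\|H\|^2 .
$$

We call an estimator $(\hat A,\hat B)$ with values in $\Theta$ *image-consistent* if
$$
\sup_{(A,B)\in\Theta}\mathbb E\,\|\hat A\hat B^\top-AB^\top\|=O(n^{-1/2}).\tag{1}
$$
Least squares over $\Theta$ is image-consistent. Indeed, the basic inequality bounds its error by $2(1-\delta)^{-1}\|n^{-1}\sum_i\epsilon_iX_i\|$, and the last norm has second moment at most $2\sigma^2pd/n$.

### 2.2 A five-term example

A small case shows the mechanism. It uses the following fact. If $f\in\mathbb R^3$ is a unit vector without zero entries and $u_h=e_h-f_hf$, then
$$
u_1u_1^\top,\ u_2u_2^\top,\ u_3u_3^\top\ \text{ are linearly independent and sum to } I-ff^\top .\tag{2}
$$
Independence holds because the $u_h$ are pairwise nonparallel vectors in a plane.

Consider the following pattern with columns $0,\dots,4$:
$$
\begin{array}{ccccc|l}
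0&*&*&0&*&\\
0&0&*&*&*&\\
0&*&0&*&*&\\
0&0&*&*&0&\text{the row } c\\
*&*&*&*&0&\text{four such rows}\\
0&0&0&0&*&\text{two such rows.}
\end{array}
$$
Orthogonality to column 4 makes the first three rows, restricted to columns 0–3, linearly dependent. Their common kernel is $V=\operatorname{span}(e_0,f)$, where $f$ is a unit vector with support $\{1,2,3\}$. Assume $\langle c,f\rangle\ne0$, which defines a nonempty open subset of $\mathcal V_S$. Overstate $s_0$ by one and keep the other levels exact.

Suppose $AP$ obeys the levels and $P$ is near $I$. The last two rows force $Pe_4=e_4$. Column 0 keeps at least two of its first three zeros, so $Pe_0\in V$. Hence $P=U_tT$, where $U_t$ rotates $V$ by an angle $t$ and $T$ fixes $e_0$ and $e_4$.

The first three rows give $Te_h\in\operatorname{span}(e_h,f)$ for $h=1,2,3$. Thus $(I-ff^\top)Te_h=c_hu_h$ and $\sum_h c_h^2u_hu_h^\top=\sum_hu_hu_h^\top$. By (2), each $c_h=1$, so $T=I$. The zero of row $c$ in column 1 now reads $(\cos t-1)f_1\langle c,f\rangle=0$. Therefore the truth is locally identifiable.

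On the other hand, $AU_t$ has only two new nonzeros, both in row $c$. The one in column 0 is allowed. The one in column 1 is $O(t^2)$, and rotating row $c$ against the next row by an angle $O(t^2)$ removes it. The indicators thus move by order $t$ while the image moves by $O(t^2)$. The next section repeats this squaring $k$ times.

## 3. The Construction

Fix integers $k\ge4$ and $q\ge4$. The number $q$ is the largest overstatement that the construction will tolerate.

### 3.1 A cyclic system of equations

Let $a,b$ range over $\mathbb Z_{2k}$, and let $|a|$ be the cyclic distance from $a$ to $0$. Define
$$
J_a=\{b\in\{a-1,a+1\}:|b|>|a|\},\qquad
N_a=\begin{cases}\{a-1,a,a+1,a+2\},&a\text{ odd},\\ \{a-2,a-1,a,a+1\},&a\text{ even}.\end{cases}
$$
In particular, $J_0=\{-1,1\}$ and $J_k=\emptyset$. For $Q\in\mathbb O(2k)$ and arbitrary nonzero coefficients $w_{ab}$, put
$$
\ell_a(Q)=\sum_{b\in\{a\}\cup J_a}w_{ab}(Q-I)_{ba}.\tag{3}
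$$
Lemma 1 shows that $I$ is the only common zero of the $\ell_a$. It also gives matrices at distance of order $t$ from $I$, with row $a$ supported in $N_a$, that solve the equations up to $O(t^{2^k})$. Neither fact depends on the values of the $w_{ab}$, so a support pattern can encode both.

### 3.2 The regions

We build one matrix with orthonormal columns and let $S$ be its support. It has $6k$ *main* columns $(a,h)$, where $a\in\mathbb Z_{2k}$ and $h\in\{1,2,3\}$, and further *auxiliary* columns. The three columns $(a,\cdot)$ form *group* $a$.

The *load* of a row $x\in\mathbb R^{6k}$ is the set $\{a:\sum_hx_{ah}\ne0\}$. Let
$$
\zeta_b=e_{b1}+e_{b2}-2e_{b3},\qquad
\beta_a=\sum_{b\in N_a}\zeta_b,\qquad
\gamma_a=2(e_{a2}-e_{a3})+\sum_{1\le|b-a|\le3}\zeta_b .
$$

**Step 1.** For an integer $m$ chosen below, take the following rows for each $a$.

| Type | Rows | Load |
|---|---|---|
| pair | $19m$ copies of $e_{ah}-e_{ah'}$ for each $h<h'$ | $\emptyset$ |
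| anchor | $e_{a3}$ | $\{a\}$ |
| band family $a$ | $e_{a3}+i\beta_a$, $\ i=1,\dots,m$ | $\{a\}$ |
| link family $a$ | $\sum_{b\in\{a\}\cup J_a}e_{b3}+i\gamma_a$, $\ i=1,\dots,m$ | $\{a\}\cup J_a$ |
| direction | $\beta_a$ and $\gamma_a$ | $\emptyset$ |
| spare | $m$ copies of $\sum_{b=a-3}^{a+3}\zeta_b$ | $\emptyset$ |

Every member of a family has the same support as its direction row.

**Step 2.** We add *completion* rows that make the main columns orthogonal. A symmetric diagonally dominant matrix with positive diagonal is a sum of terms $cc^\top$. It suffices to use one vector $c$ with two nonzero entries for each nonzero off-diagonal pair, and at most one multiple of each coordinate vector.

Let $W=\sum xx^\top$ over the rows of Step 1, and let $\Gamma$ be the orthogonal projection onto the vectors with empty load. For large $\Lambda$, write $\Lambda I-W-\Gamma=\sum cc^\top$ in this way. Let $z_c$ be the sum of $\zeta_b$ over the groups within distance two of a group met by $c$. Add the rows $(c\pm\varepsilon z_c)/\sqrt2$.

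Next express $\Gamma-\varepsilon^2\sum z_cz_c^\top$ in an orthonormal basis of the range of $\Gamma$ with two vectors in each group. For small $\varepsilon>0$ it is diagonally dominant. Decompose it in the same way and add the resulting rows, which have empty load.

The Gram matrix of the main columns is now $\Lambda I$. Moreover, for small $\varepsilon$,
$$
\text{a completion row has no zero in any group within distance two of its load.}\tag{4}
$$
The matrix $W$ connects only groups within distance six. Hence the number of anchor, direction and completion rows meeting a given group is at most an absolute constant $C_0$, whatever $m$ and $k$ are. We set
$$
m=C_0+q+12 .
$$

**Step 3.** For each $a$, call the anchor, one copy of $e_{a1}-e_{a2}$ and one copy of $e_{a2}-e_{a3}$ *basic*. The basic rows form a basis of $\mathbb R^{6k}$. Consider these linear relations among the rows:

- the expansion of each nonbasic row in the basic rows;
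- for any two members of a family, the three-term relation between them and their direction row.

For each relation, add an auxiliary column whose entries are its coefficients. These columns are orthogonal to the main columns.

**Step 4.** Whenever two auxiliary columns have inner product $g\ne0$, add a row with entries $1$ and $-g$ in these columns and zeros elsewhere. Let $K$ be $q+1$ plus the largest number of nonzeros in any column so far. Give each auxiliary column $K$ *private* rows, equal to one in that column and zero elsewhere. Finally, normalize all columns.

The rows of Step 4 are assigned the empty load. All steps are local along the cycle. Thus $R\le C_qk$, and every row and column has at most $C_q$ nonzeros, where $C_q$ depends only on $q$.

A main column meets $38m$ pair rows, $7m$ spare rows and four band families. It meets seven link families, or six if $h=1$. So if $|S_r|\le s_r\le|S_r|+q$, then
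$$
\begin{aligned}
55m&\le|S_r|\le s_r\le56m-12 &&\text{for } r=(a,1),\\
56m&\le|S_r|\le s_r\le57m-12 &&\text{for } r=(a,2),(a,3),\\
K&\le|S_r|\le s_r<2K&&\text{for auxiliary } r,
\end{aligned}\tag{5}
$$
and every main level is less than $K$.

## 4. Theoretical Results

### 4.1 Slow rates for all intensities

In this subsection $S$ is the pattern of Section 3 and $\kappa=2^k$. The truth is **any** $A\in\mathcal V_S$, together with any $B$ of rank $R$.

**Theorem 1 (Identifiability).** If $|S_r|\le s_r\le|S_r|+q$ for all $r$, then the truth is identifiable.

**Theorem 2 (Rates at the truth).** Suppose Condition 1 holds and $(\hat A,\hat B)$ is image-consistent.

(a) If the levels are exact, then $\mathbb E\operatorname{dist}(\hat A,A)=O(n^{-1/2})$.

(b) If $|S_r|+4\le s_r\le|S_r|+q$ for all $r$, then
$$
\mathbb E\operatorname{dist}(\hat A,A)\asymp n^{-1/(2\kappa)} .
$$
Moreover, for some $c>0$ and all large $n$, with probability at least $c$ the matrix $\hat A$ has more than $|S|$ entries of modulus at least $cn^{-1/(2\kappa)}$.

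In case (b), hard thresholding of $\hat A$ at a level of order $\sqrt{\log n/n}$, as in Wu and Feng's Theorem 5, is therefore not sign consistent. This happens at a fixed truth, whose nonzero entries do not shrink with $n$.

The next result covers all estimators. Its loss accepts any admissible decomposition of the image as correct, so the lower bound does not come from nonidentifiability of the alternatives.

**Theorem 3 (Local minimax rate).** Suppose Condition 1 holds and $|S_r|+4\le s_r\le|S_r|+q$ for all $r$. Writing $M'=A'B'^\top$, we have
$$
\inf_{\hat A}\ \sup_{(A',B')\in\Theta:\ \|M'-M\|\le n^{-1/2}}\ \mathbb E_{M'}\min_{A''\in\mathcal A(M')}\operatorname{dist}(\hat A,A'')\ \asymp\ n^{-1/(2\kappa)} .
$$

**Remark 1.** The estimator in Theorem 3 may depend on $(A,B)$. The bound thus applies to the path-following algorithm of Wu and Feng with any tuning, even when it is initialized at $A$. If the columns of $B$ have strictly decreasing norms, the alternatives in the proof also satisfy their ordering condition.

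**Remark 2.** There is no formal conflict with their Corollary 1, because its hypotheses cannot hold as printed. Restricted isometry, applied to a matrix with one nonzero row, gives $\tilde\theta\ge\sqrt{1-\delta_{2R}}$ for their block constant $\tilde\theta$. Their requirement $\kappa_1(R)<1$ forces $\delta_{2R}<1/2$. The numerator of their $\kappa_2(R)$ then exceeds $5$ and its denominator is below $2$, so $\kappa_2(R)\notin(0,1)$. Theorem 3 shows that no locally uniform root-$n$ guarantee can be recovered from restricted isometry, identifiability and a good initial value alone.

### 4.2 Sharpness

**Theorem 4 (Universal upper bound).** Suppose Condition 1 holds. For any levels with sum $s$, any identifiable truth and any image-consistent estimator,
$$
\mathbb E\operatorname{dist}(\hat A,A)=O\big(n^{-1/(3^s+1)}\big).
$$

Let $\alpha(s)$ be the supremum of the exponents $\alpha$ such that least squares has risk $O(n^{-\alpha})$ at every identifiable truth, in every model satisfying Condition 1 with total level at most $s$. Taking $q=4$ in Theorem 2 gives the following.

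**Corollary 1 (Worst-case rate).** There are absolute constants $c,s_0>0$ such that
$$
\frac1{3^s+1}\le\alpha(s)\le2^{-cs}\qquad\text{for all } s\ge s_0 .
$$

The last result shows that exact levels cannot produce slow rates on an open set of identifiable truths.

**Theorem 5 (Exact levels).** For every pattern $S$ there is a relatively open dense set $\mathcal U\subset\mathcal V_S$ with the following property. If the levels are exact, $A\in\mathcal U$ and the truth is locally identifiable, then
$$
\|A'-A\|\le C\|A'B'^\top-M\|
$$
for all $(A',B')\in\Theta$ with $A'$ near $A$. If in addition the truth is identifiable and Condition 1 holds, least squares has risk $O(n^{-1/2})$.

By Section 2.2, the first assertion can fail on an open set when a single level is overstated by one.

**Remark 3.** These results concern the division of the image into terms. The image itself is estimable at the root-$n$ rate by (1). The constant $C_q$ is large and has not been optimized. We do not determine whether an overstatement smaller than four can force the order $2^{-\Theta(s)}$ for all intensities.

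## Appendix A. Proofs

We prove the theorems first and then four supporting lemmas. Lemmas 1–3 do not use the theorems. Lemma 4 uses Theorem 1.

For the pattern of Section 3 and $A\in\mathcal V_S$, we use the following notation. The two basic pair rows of group $a$ have main supports $\{(a,1),(a,2)\}$ and $\{(a,2),(a,3)\}$. Let $f_a\in\mathbb R^R$ be a unit vector supported in group $a$ and orthogonal to both. Its three entries $f_{ah}$ are nonzero. Let $F$ have columns $f_a$, and put
$$
\Pi=I-FF^\top,\qquad u_r=\Pi e_r,\qquad \widetilde Q=I+F(Q-I)F^\top\quad\text{for } Q\in\mathbb O(2k).
$$
By (2), the matrices $u_ru_r^\top$ are linearly independent and sum to $\Pi$. An orthogonal $P$ has the form $\widetilde Q$ exactly when $\Pi P=\Pi$. Right multiplication by $\widetilde Q$ leaves auxiliary columns unchanged, and
$$
(A\widetilde Q)_{j,(b,h)}=A_{j,(b,h)}+f_{bh}\sum_a(AF)_{ja}(Q-I)_{ab}.\tag{6}
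$$
The load of a row always means its load in the matrix built in Section 3.

**Proof of Theorem 1.** Suppose $AP$ obeys the levels, with $P\in\mathbb O(R)$.

Each nonzero auxiliary coordinate of a column of $P$ creates $K$ nonzeros in private rows. The $6k$ columns with main levels therefore have no auxiliary coordinates, and they span the main coordinate space. The remaining columns are orthogonal to that space. By (5), each of them has exactly one nonzero coordinate.

Now let $x$ be a column of $P$ with a main level. By Lemma 2(a), the pair rows of type $\{h,h'\}$ in group $a$ annihilate $x$ exactly when $x_{ah}/f_{ah}=x_{ah'}/f_{ah'}$. In each group, the number of types that fail to do so is $0$, $2$ or $3$. Every failing type creates $19m$ nonzeros, and the level is less than $57m$. Hence at most two types fail in total, and $\Pi x$ is a multiple of a single $u_l$.

We have shown that $\Pi Pe_r=c_ru_{\pi(r)}$ for all $r$ and some map $\pi$. Since $PP^\top=I$,
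$$
\sum_rc_r^2u_{\pi(r)}u_{\pi(r)}^\top=\sum_ru_ru_r^\top .
$$
By linear independence, $\pi$ is onto. It is therefore a bijection, and each $c_r=\pm1$. So $P=\widetilde Q\Sigma$ for some $Q\in\mathbb O(2k)$ and some signed permutation $\Sigma$.

Pair and spare rows are unchanged by $\widetilde Q$. By Lemma 2(b), column $(a,h)$ of $A\widetilde Q$ has at least $56m-11$ nonzeros, unless $h=1$ and $\ell_a(Q)=0$. By (5), there are $2k$ main levels of size at most $56m-12$. Thus $\ell_a(Q)=0$ for all $a$, and Lemma 1(a) gives $Q=I$. ∎

**Proof of Theorem 2.** The upper bounds follow from Lemma 4(b), from (1) and from Jensen's inequality.

For the lower bound, take $M_t$ and $c_0,c_1$ from Lemma 4, and define $t>0$ by $t^\kappa=Ln^{-1/2}$. Consider the event
$$
E=\{\|\hat A\hat B^\top-M_t\|\le c_0t^\kappa\}.
$$
By Lemma 4(a), $M_t$ is the image of a point of $\Theta$. For a large constant $L$, (1) and Markov's inequality therefore give $\mathbb P_{M_t}(E)\ge1/2$. Since $\|M_t-M\|=O(n^{-1/2})$, Condition 1 yields
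$$
\mathbb E_M\Big(\frac{d\mathbb P_{M_t}}{d\mathbb P_M}\Big)^2=\exp\Big(\sigma^{-2}\sum_i\langle X_i,M_t-M\rangle^2\Big)\le C .
$$
By the Cauchy–Schwarz inequality, $\mathbb P_M(E)\ge1/(4C)$. On $E$, Lemma 4(c) shows that $\hat A$ has more than $|S|$ entries of modulus at least $c_1t$, and that $\operatorname{dist}(\hat A,A)\ge c_1t$. ∎

**Proof of Theorem 3.** For the upper bound, use least squares and apply Lemma 4(b) to both terms in
$$
\operatorname{dist}(\hat A,A')\le\operatorname{dist}(\hat A,A)+\operatorname{dist}(A',A).
$$

For the lower bound, let $t=cn^{-1/(2\kappa)}$, with $c$ so small that $\|M_t-M\|\le n^{-1/2}$. By Theorem 1 and Lemma 4(c), the sets $\mathcal A(M)$ and $\mathcal A(M_t)$ are at distance at least $c_1t$. An estimator with loss below $c_1t/2$ therefore identifies which of the two images generated the data.

The Kullback–Leibler divergence between the two laws is at most $\sigma^{-2}$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-1/\sigma^2}$. Hence one of the two risks is at least a constant multiple of $t$. ∎

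**Proof of Theorem 4.** We use the following theorem of Gwoździewicz (1999). If a real polynomial $G$ of degree $D$ in $N$ variables has an isolated real zero $x_0$, then $|G(x)|\ge c\|x-x_0\|^{(D-1)^N+1}$ near $x_0$, for some $c>0$.

Fix a pattern that obeys the levels. On the matrices $A'$ supported within it, consider
$$
G(A')=\|A'^\top A'-I\|^2+\|(I-AA^\top)A'\|^2 .
$$
This is a quartic in at most $s$ variables. Its zeros belong to $\mathcal A(M)$, so they are signed column permutations of $A$ and are isolated. The cited theorem and compactness give
$$
G(A')\ge c\operatorname{dist}(A',A)^{3^s+1}
$$
for all orthonormal $A'$ supported within the pattern. There are finitely many patterns, so one $c$ serves for all of them.

By Lemma 3, $G(A')\le C\|A'B'^\top-M\|^2$ on $\Theta$. The claim follows from (1) and Jensen's inequality. ∎

**Proof of Theorem 5.** The set $\mathcal V_S$ is semialgebraic. It therefore has a finite partition into smooth manifolds such that the closure of each, within $\mathcal V_S$, is obtained by adding strata of lower dimension (Bochnak, Coste and Roy, 1998, Chapter 9). The strata that lie in the closure of no other stratum are relatively open, and their union is dense. Let $\mathcal U$ consist of the points of these strata near which the map $A\mapsto AA^\top$ has constant rank. This set is open and dense.

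Let $A\in\mathcal U$. If the map is not an immersion at $A$, the constant rank theorem gives a curve in $\mathcal V_S$ through $A$ with constant column space. This contradicts local identifiability. Hence $\|A'-A\|\le C\|A'A'^\top-AA^\top\|$ for $A'\in\mathcal V_S$ near $A$.

Every orthonormal matrix near $A$ with at most $|S|$ nonzeros lies in $\mathcal V_S$. Lemma 3 now gives the first assertion. Under identifiability, compactness extends it to $\operatorname{dist}(A',A)\le C\|A'B'^\top-M\|$ on all of $\Theta$. Then (1) gives the rate. ∎

**Lemma 1.** For any nonzero coefficients in (3), the following hold.

(a) If $Q\in\mathbb O(2k)$ and $\ell_a(Q)=0$ for all $a$, then $Q=I$.

(b) Let $\Psi(Q)$ list the entries $Q_{ab}$ with $b\notin N_a$ and the values $\ell_a(Q)$ with $a\ne k$. There is an analytic curve $Q_t\in\mathbb O(2k)$, defined for small $|t|$, with $Q_0=I$, $\Psi(Q_t)=0$, $(Q_t)_{1,0}=t+O(t^2)$ and
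$$
g(t):=1-(Q_t)_{kk}\asymp|t|^{\kappa}.
$$

(c) For every orthogonal $Q$ near $I$ there is $\tau$ with $\|Q-Q_\tau\|\le C\|\Psi(Q)\|$.

*Proof.* (a) Use downward induction on $|a|$, starting from $J_k=\emptyset$. If $Q_{bb}=1$ for all $b\in J_a$, then $Q_{ba}=0$ for these $b$, because the rows of $Q$ are unit vectors. So $\ell_a(Q)=0$ gives $Q_{aa}=1$.

(b) Let $G_a$ rotate $e_a$ towards $e_{a+1}$ by the angle $\phi_a$, and put
$$
Q(\phi)=\prod_{a\text{ odd}}G_a\prod_{a\text{ even}}G_a .
$$
Row $a$ of $Q(\phi)$ is supported in $N_a$, and $Q_{aa}=\cos\phi_{a-1}\cos\phi_a$. Each of $Q_{a+1,a}$ and $-Q_{a,a+1}$ equals $\sin\phi_a$ times the cosine of a neighbouring angle.

The linear part of $\ell_a(Q(\phi))$ is therefore
$$
w_{0,1}\phi_0-w_{0,-1}\phi_{-1}\ \ (a=0),\qquad
w_{a,a+1}\phi_a\ \ (0<a<k),\qquad
-w_{a,a-1}\phi_{a-1}\ \ (-k<a<0).
$$
Set $\phi_0=t$. By the implicit function theorem, the $2k-1$ equations $\ell_a=0$ with $a\ne k$ determine the other angles analytically.

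The equation for $a=0$ gives $|\phi_{-1}|\asymp|t|$. For $0<a<k$, equation $a$ gives $|\phi_a|\asymp\phi_{a-1}^2+\phi_a^2$, and hence $|\phi_a|\asymp\phi_{a-1}^2$. The same argument applies on the other half of the cycle. Thus $|\phi_{k-1}|\asymp|\phi_{-k}|\asymp|t|^{2^{k-1}}$, and
$$
g(t)\asymp\phi_{k-1}^2+\phi_{-k}^2\asymp|t|^\kappa .
$$

(c) We show that $Q\mapsto(\Psi(Q),Q_{1,0})$ is an immersion at $I$. Let a skew-symmetric $Z$ lie in the kernel of its differential. If $|a-b|\ge2$, then $b\notin N_a$ or $a\notin N_b$, so $Z_{ab}=0$. The linear parts displayed above, together with $Z_{1,0}=0$, force the remaining entries to vanish.

The map is therefore bi-Lipschitz near $I$. Choose $\tau$ with $(Q_\tau)_{1,0}=Q_{1,0}$ and use $\Psi(Q_\tau)=0$. ∎

**Lemma 2.** Let $S$ be the pattern of Section 3 and let $A\in\mathcal V_S$.

(a) We have $(AF)_{ja}\ne0$ exactly when $a$ belongs to the load of row $j$. Within a family, the rows of $AF$ are proportional.

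(b) Let $Q\in\mathbb O(2k)$. In a main column of $A\widetilde Q$, a family has at least $m-1$ nonzeros if that column is in the family's support. In column $(a,1)$, link family $a$ has $m$ nonzeros if $\ell_a(Q)\ne0$, and none otherwise. Here (3) is taken with $w_{ab}=(AF)_{jb}$ for one row $j$ of link family $a$.

*Proof.* Orthogonality to an auxiliary column is a linear relation among the main parts of the rows of $A$. It involves the same rows as the corresponding relation in Step 3, all with nonzero coefficients.

In Step 3, the expansion of a row uses the anchor of group $a$ exactly when $a$ is in its load. That anchor is the only basic row of $A$ not orthogonal to $f_a$. This proves the first claim in (a). The three-term relations prove the second, since direction rows have empty load.

The main columns of $A\widetilde Q$ are combinations of the main columns of $A$, so they satisfy the same three-term relations. By (6), direction rows are unchanged. Hence two members of a family cannot both vanish in a main column where the direction row is nonzero. Finally, by (6) and (a), the entries of link family $a$ in column $(a,1)$ are nonzero multiples of $\ell_a(Q)$. ∎

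**Lemma 3.** Let $A$ and $A'$ have $R$ orthonormal columns, let $B$ have rank $R$, and put $\eta=\|A'B'^\top-AB^\top\|$. Then
$$
\|(I-AA^\top)A'\|+\|A'A'^\top-AA^\top\|+\min_{P\in\mathbb O(R)}\|A'-AP\|\le C\eta ,
$$
where $C$ depends only on the smallest singular value of $B$.

*Proof.* We have $\|(I-A'A'^\top)AB^\top\|\le\eta$, so $\|(I-A'A'^\top)A\|\le\eta/\sigma_{\min}(B)$. Let $c_1,\dots,c_R\in[0,1]$ be the singular values of $A^\top A'$. The last inequality says that $\sum(1-c_i^2)\le\eta^2/\sigma_{\min}^2(B)$. The squares of the three terms in the lemma are $\sum(1-c_i^2)$, $2\sum(1-c_i^2)$ and $2\sum(1-c_i)$. ∎

**Lemma 4.** Let $S$ be the pattern of Section 3, let $A\in\mathcal V_S$, and suppose $|S_r|\le s_r\le|S_r|+q$ for all $r$. There are matrices $M_t$ with $\|M_t-M\|\le C|t|^\kappa$, and constants $c_0,c_1>0$, such that the following hold for small $t>0$.

(a) If $s_r\ge|S_r|+4$ for all $r$, then $M_t$ is the image of a point of $\Theta$.

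(b) Every $(A',B')\in\Theta$ satisfies $\operatorname{dist}(A',A)\le C\|A'B'^\top-M\|^{1/\kappa}$. With exact levels, the exponent can be taken to be $1$.

(c) If $(A',B')\in\Theta$ and $\|A'B'^\top-M_t\|\le c_0t^\kappa$, then $A'$ has more than $|S|$ entries of modulus at least $c_1t$. In particular, $\operatorname{dist}(A',A)\ge c_1t$.

*Proof.* Take $Q_t$ from Lemma 1, with the coefficients of Lemma 2(b). Match the $m$ rows $j$ of link family $k$ with the $m$ spare rows $j'$ centred at group $k$. By (6), their entries in column $(k,1)$ of $A\widetilde Q_\tau$ are $\lambda_jg(\tau)$ and $\mu_j$, for nonzero constants $\lambda_j$ and $\mu_j$.

Let $O_t\in\mathbb O(p)$ rotate each matched pair of rows by the small angle $\psi_j$ with $\tan\psi_j=\lambda_jg(t)/\mu_j$. We orient the rotations so that
$$
(O_tA\widetilde Q_\tau)_{j,(k,1)}=\lambda_j\cos\psi_j\,\big(g(\tau)-g(t)\big).\tag{7}
$$
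Then $\|O_t-I\|\le C|t|^\kappa$. Define $M_t=O_tM$.

*Part (a).* The pair $(O_tA\widetilde Q_t,\ B\widetilde Q_t)$ has orthonormal indicators and image $M_t$. We first use (6) to list the nonzeros of $A\widetilde Q_t$ outside $S$.

- Rows with empty load do not change.
- Band rows gain nothing, because $(Q_t)_{ab}=0$ for $b\notin N_a$.
- Completion rows gain nothing, by (4).
- Link family $a$ changes only in groups within distance three of $a$. Its only zero there is in column $(a,1)$, and this zero persists for $a\ne k$.
- Each main column gains at most four entries in anchor rows.

Multiplication by $O_t$ restores the zeros of link family $k$ in column $(k,1)$, by (7). It creates no other entry outside $S$ in a main column, because matched rows otherwise have the same main support. An auxiliary column meets at most two rotated rows, so it gains at most two entries. This proves (a).

*The local structure.* Let $t\ge0$ and $\eta=\|A'B'^\top-M_t\|$ be small, with $(A',B')\in\Theta$. We claim that, after a signed permutation of the columns of $A'$, there is $\tau$ with
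$$
\|A'-O_tA\widetilde Q_\tau\|\le C\eta,\qquad|g(\tau)-g(t)|\le C\eta .\tag{8}
$$

By Theorem 1 and compactness, $\operatorname{dist}(A',A)\to0$ as $t,\eta\to0$. Relabel so that $A'$ is near $A$. Its support then contains $S$, and its columns obey the levels in some order. By the sizes in (5), each column must use a level from its own line of (5). Consequently, outside $S$ a main column of $A'$ has fewer than $m$ nonzeros, and an auxiliary column has fewer than $K$.

By Lemma 3, $A'=O_tAP+O(\eta)$ for an orthogonal $P$ near $I$. If $v$ is auxiliary and $r\ne v$, some private row of $v$ vanishes in column $r$ of $A'$. Hence $P_{vr}=O(\eta)$, and orthogonality gives $Pe_v=e_v+O(\eta)$.

If $r$ is main, then for each pair type not containing $r$, some copy vanishes in column $r$ of $A'$. Within the main coordinates, the common kernel of these rows is $\operatorname{span}(e_r)+\operatorname{range}F$. So for all $r$ we have $\Pi Pe_r=c_ru_r+O(\eta)$, with $c_r$ near $1$.

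Summing outer products gives $\sum_r(c_r^2-1)u_ru_r^\top=O(\eta)$. By linear independence, $c_r=1+O(\eta)$, and thus $\Pi P=\Pi+O(\eta)$. Transposing and multiplying by $P$ gives $P\Pi=\Pi+O(\eta)$ as well. It follows that $P=\widetilde Q+O(\eta)$, where $Q$ is the orthogonal polar factor of $F^\top PF$.

Each family keeps at least one zero in every main column of $A'$ outside its support. For the band families and the link families $a\ne k$, (6) then gives $\|\Psi(Q)\|=O(\eta)$. Lemma 1(c) yields the first inequality in (8). For link family $k$, (7) yields the second.

*Parts (b) and (c).* Consider the position given by the anchor row of group $1$ and the column $(0,1)$. It lies outside $S$. By (6) and Lemma 1(b), the entry of $O_tA\widetilde Q_\tau$ at this position has modulus of order $|\tau|$.

For (b), take $t=0$ in (8). Then $|\tau|\le C\eta^{1/\kappa}$ and $\|A'-A\|\le C(|\tau|+\eta)$. With exact levels, the support of $A'$ equals $S$, so the entry just considered gives $|\tau|\le C\eta$. Since $\operatorname{dist}$ is bounded on orthonormal matrices, both estimates extend to all $\eta$.

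For (c), choose $c_0$ so small that (8) implies $g(\tau)\asymp t^\kappa$. Then $|\tau|\asymp t$. Since $\eta=o(t)$, the matrix $A'$ has an entry of modulus at least $c_1t$ outside $S$. Its $|S|$ entries on $S$ are bounded away from zero. The bound on the distance follows because $A$ has only $|S|$ nonzeros. ∎
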